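# For Integral Functionals of a Positive Light-Tailed Density, Root-n Consistency Implies Efficiency at Every Higher Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study integral functionals of a density and its derivatives on $\mathbb R^d$ or on the torus. The integrand is only Borel measurable and subject to a growth bound. The densities are positive and have exponentially bounded tails, and their logarithms are locally Hölder with polynomially growing constants. Suppose that on each class of smoothness $s$ some estimator is uniformly $\sqrt n$-consistent in mean square. We prove that the functional then has a square-integrable influence function. On each class of smoothness $t>s$ it has an asymptotically normal efficient estimator, with confidence intervals that are asymptotically valid uniformly over the class. Uniform efficiency can fail at $t=s$. Above an explicit larger smoothness, the truncated kernel plug-in estimator is itself efficient.

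**2020 Mathematics Subject Classification.** Primary 62G05, 62G20; Secondary 62C20.

**Key words and phrases.** Integral functional, plug-in estimator, central limit theorem, efficiency, information, entropy.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with an unknown density $f$. We are concerned with the functional

$$I(f)=\int\varphi\big(x,Jf(x)\big)\,dx,\qquad Jf=(f,\nabla f,\dots,\nabla^m f).\tag{1}$$

Fisher information and Shannon entropy are the standard examples. The classical way to estimate (1) is to substitute a kernel estimator and discard the tails. We use the version

$$\tilde I_n=\int_{\{\hat f_n>n^{-\rho}\}}\varphi\big(x,J\hat f_n(x)\big)\,dx,\qquad \hat f_n(x)=\frac1{nb^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{b}\Big).\tag{2}$$

Truncated plug-in estimators go back to Bhattacharya (1967) and Dmitriev and Tarasenko (1973). Nadaraya and Sokhadze (2014) sought one theory for a wide class of unbounded integrands. They assumed two derivatives of $\varphi$ with power bounds, and gave a central limit theorem centred at the functional of $E\hat f_n$. Efficient estimators of $I(f)$ itself were constructed by Levit (1978), Bickel and Ritov (1988), Laurent (1997), and Berrett and Samworth (2023). Related theories are due to Goldstein and Messer (1992), Birgé and Massart (1995), Robins et al. (2008), and Koltchinskii and Li (2023).

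All these constructions start from an assumed Taylor expansion, and so they give only sufficient conditions. General efficiency theory does not say which integrands admit an efficient central limit theorem. Van der Vaart (1991) derives differentiability from the existence of *regular* estimators. A general $\sqrt n$-estimable functional, such as $|EX|$, need not have one (Hirano and Porter (2012)). A finite information bound may also be unattainable (Ritov and Bickel (1990)).

The purpose of this article is to settle the question for (1), over the classes of positive light-tailed densities defined below and up to an arbitrarily small loss of smoothness. Under a growth bound on $\varphi$, **the obviously necessary condition, that some estimator be uniformly $\sqrt n$-consistent, is sufficient.** We assume no continuity of $\varphi$ and no regularity of that estimator. Thus the smoothness thresholds for $\sqrt n$-consistency and for uniform efficiency coincide for every such integrand. With more smoothness, the explicit estimator (2) is efficient under the same hypothesis. We know of no earlier result of either kind.

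The proof extracts a substitute for the Taylor expansion from the existence of an estimator. It uses the duality between priors and approximation found in Lepski, Nemirovski and Spokoiny (1999) and, for separable functionals, in Polyanskiy and Wu (2019). Those works determine rates. To obtain the exact variance we add a dyadic telescoping argument of the kind used in the inverse theorems of Bernstein and Campanato, and a minimum-norm choice of the linear term. Estimating a polynomial around a pilot by $U$-statistics is standard; see Robins et al. (2008).

## 2 Preliminaries

The sample space is $\mathbb R^d$, with $\langle x\rangle=1+|x|$, or $\mathbb T^d$, with $\langle x\rangle=1$. Functions on $\mathbb T^d$ are viewed as periodic. For $s>0$ put $k=\lceil s\rceil-1$. For a ball $B$, let $\|u\|_{s,B}$ be the largest of the sup norms on $B$ of the derivatives of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. Put $\|u\|_s=\sup_x\|u\|_{s,B(x,1)}$.

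Fix $\lambda\ge1$. Let $\mathcal G(s,L)$ consist of the positive functions $f$ satisfying the next two conditions for all $x$.

**Assumption (f1).** $\|\log f\|_{s,B(x,1)}\le L\langle x\rangle^\lambda$.

**Assumption (f2).** $f(x)\le L\exp(-\langle x\rangle/L)$.

Let $\mathcal F(s,L)$ be the set of probability densities in $\mathcal G(s,L)$, and let $\mathcal F(s)=\bigcup_L\mathcal F(s,L)$. On the torus these are the positive Hölder densities. On $\mathbb R^d$, with $\lambda=2$, they include all finite Gaussian mixtures.

Fix $s>m$. The following two conditions on the integrand are in force throughout.

**Assumption (φ1).** $\varphi$ is Borel measurable.

**Assumption (φ2).** There is $p\in(1/2,1]$ such that, for each $L$ and some $C=C(L)$,
$$|\varphi(x,JF(x))|\le C\langle x\rangle^CF(x)^p\qquad\text{for all }x\text{ and all }F\in\mathcal G(s,L).$$

On the torus, local boundedness of $\varphi$ on the set where the density argument is positive is enough for (φ2). Our statistical hypothesis is the following.

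**Assumption ($\mathbf R_s$).** For each $L$ there are estimators $S_n$ with
$$\sup_n\ \sup_{f\in\mathcal F(s,L)}n\,E_f\big(S_n-I(f)\big)^2<\infty .$$

For kernel estimators at smoothness $t$ we use the usual condition.

**Assumption (k).** $K$ is infinitely differentiable and supported in the unit ball, $\int K=1$, and the moments of $K$ of orders $1,\dots,\lceil t\rceil-1$ vanish.

Constants $c,C>0$ may change from line to line and are uniform over the class under discussion. The symbol $\ell_N$ denotes a quantity bounded by $C(\log N)^C$. An event has *overwhelming probability* if its complement has probability $O(n^{-A})$ for every $A$, uniformly over the class.

We record some immediate consequences of the assumptions. For $F\in\mathcal G(s,L)$, $y>0$ and $0<p'<p$,
$$\int_{\{F\le y\}}\big(|\varphi(x,JF)|+F\big)\,dx\le Cy^{p'}.\tag{3}$$
If $F(x)\ge1/N$, then $\langle x\rangle\le C\log N$. Uniformly for $\langle x\rangle\le\ell_N$, as $N\to\infty$,
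$$\sup_{|x'-x|\le N^{-c}}\Big|\frac{F(x')}{F(x)}-1\Big|\to0,\qquad \|F\|_{s,B(x,N^{-c})}\le\ell_NF(x).\tag{4}$$
If $\|v\|_s\le R$ and $|v|\le1/2$, then $F(1+v)\in\mathcal G(s,L')$ with $L'=L'(L,R)$.

Write $\langle\cdot,\cdot\rangle_f$ and $\|\cdot\|_f$ for the inner product and norm of $L^2(f^{\otimes k})$, for any $k$. Put
$$T_f(v)=I\big(f(1+v)\big)-I(f).$$
The functional is *local*: the increment $T_f(v+u)-T_f(v)$ depends on $v$ only through its restriction to a neighbourhood of $\operatorname{supp}u$. In particular, increments with disjoint supports add.

Fix an integer $r\ge1$ and any $\delta>0$ with $(1-\delta)p>1/2+\delta$; thus $\delta<1/4$. For a density $f$ and a large real number $N$, define
$$\kappa=\frac{s}{2s+dr/(r+1)}<\frac12,\qquad \Omega_N(f)=\{f\ge N^{\delta-1}\},\qquad h(x)=(Nf(x))^{-\kappa/s}.$$
Let $V_N(f)$ be the space of functions $v$ supported in $\Omega_N(f)$ with $\|v\|_s<\infty$. Give it the norm
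$$|v|_N=\max\Big\{\|v\|_s,\ \sup_x|v(x)|\,h(x)^{-s}\Big\}.$$
For $N'\ge N$ we have $V_N(f)\subset V_{N'}(f)$ and
$$|v|_N\le|v|_{N'}\le(N'/N)^\kappa|v|_N.\tag{5}$$

Finally, for laws $M_0,M_1$, a statistic $S$ and numbers $\vartheta_0,\vartheta_1$, the Cauchy–Schwarz inequality gives
$$|\vartheta_1-\vartheta_0|\le\sqrt{1+\chi^2(M_1|M_0)}\;\|S-\vartheta_0\|_{L^2(M_0)}+\|S-\vartheta_1\|_{L^2(M_1)}.\tag{6}$$

## 3 Results

The first lemma allows perturbations that change the total mass.

**Lemma 3.1.** *Let $(\mathrm R_s)$ hold. For all $L,R$ there are $c,C>0$ such that*
$$|T_f(v)-T_f(v')|\le C\|v-v'\|_f$$
*whenever $f\in\mathcal F(s,L)$, $\|v\|_s,\|v'\|_s\le R$ and $|v|,|v'|\le c$.*

**Lemma 3.2.** *Let $(\mathrm R_s)$ hold and let $\kappa<\beta<1/2$. For $f\in\mathcal F(s,L)$ and $N\ge N_0$ there is a polynomial*
$$P_N^f(v)=\sum_{k=1}^r\langle A_k,v^{\otimes k}\rangle_f$$
*with symmetric kernels and the following properties. The constants $N_0$ and $C$ do not depend on $f$.*

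(i) *$A_k(x_1,\dots,x_k)=0$ unless $x_j\in\Omega_N(f)$ and $|x_j-x_1|\le20h(x_1)$ for all $j$.*

(ii) *$\|A_k\|_f\le CN^{k/2-\beta}$.*

(iii) *$|T_f(v)-P_N^f(v)|\le CN^{-\beta}$ for $v\in V_N(f)$ with $|v|_N\le1$.*

**Lemma 3.3.** *Under the conditions of Lemma 3.2, property* (iii) *improves to*
$$|T_f(v)-P^f_N(v)|\le CN^{-\beta}|v|_N,\qquad |v|_N\le1.\tag{7}$$
*Moreover, there is $q_f$ with $\|q_f\|_f\le C$ such that*
$$\frac{d}{dz}I\big(f(1+zv)\big)\Big|_{z=0}=\langle q_f,v\rangle_f$$
*for every compactly supported $v$ with $\|v\|_s<\infty$. It satisfies*
$$|\langle q_f-A_1,v\rangle_f|\le CN^{-\beta}|v|_N,\qquad v\in V_N(f).\tag{8}$$

**Remark 3.1.** Put $\bar q_f=q_f-\int q_ff$ and $\sigma^2(f)=\|\bar q_f\|_f^2$. Smooth compactly supported scores are dense among the mean-zero elements of $L^2(f)$. Hence $\bar q_f$ is the efficient influence function and $\sigma^2(f)$ is the information bound in each model $\mathcal F(t)$, $t\ge s$; see van der Vaart (1998, Section 25.3).

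**Lemma 3.4.** *Let $t>0$ and $0<\alpha<t/(2t+d)$. There is an estimator $g$, based on $n_0=O(n^{1-c})$ observations and taking values in a countable subset of $\mathcal F(t,L)$, with the following property. For $f\in\mathcal F(t,L)$ and $w=\max(f,g)$, with overwhelming probability,*
$$|f-g|\le w\,(nw)^{-\alpha}\quad\text{on }\{nw\ge n^{\delta/4}\}.\tag{9}$$

**Theorem 3.1.** *Let* (φ1), (φ2) *and $(\mathrm R_s)$ hold. For every $t>s$ and every $L$ there are estimators $\hat I_n$ and $\hat\sigma_n$ with the following properties.*

(a) *Uniformly over $f\in\mathcal F(t,L)$,*
$$n\,E_f\big(\hat I_n-I(f)\big)^2\le\sigma^2(f)+Cn^{-c}.$$

(b) *For every $f\in\mathcal F(t,L)$ we have $\hat\sigma_n\to\sigma(f)$ in probability, and*
$$\sqrt n\big(\hat I_n-I(f)\big)=\frac1{\sqrt n}\sum_{i=1}^n\bar q_f(X_i)+o_P(1)\ \xrightarrow{d}\ N\big(0,\sigma^2(f)\big).\tag{10}$$

(c) *For every $z>0$, with $\Phi$ the standard normal distribution function,*
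$$\liminf_{n\to\infty}\ \inf_{f\in\mathcal F(t,L)}P_f\Big\{\sqrt n\,|\hat I_n-I(f)|\le z\Big(\hat\sigma_n+\frac1{\log n}\Big)\Big\}\ge2\Phi(z)-1 .$$

*If $t>(1+1/r)s$, then $\hat I_n$ can be taken to be a plug-in value plus a $U$-statistic of order $r$ whose kernel depends on a pilot sample. In particular, a linear correction suffices when $t>2s$.*

**Remark 3.2.** Since $\sigma$ is bounded on each class, (a) implies $(\mathrm R_t)$. The infimum of the smoothness indices at which uniform $\sqrt n$-consistency is possible therefore equals the infimum of those at which (a)–(c) are possible. Section 5 shows that (a) can fail at $t=s$.

The kernels of $\hat I_n$ solve convex problems determined by $\varphi$, and we make no claim about the cost of computing them. The next estimator needs only values of $\varphi$, and it does not depend on $L$.

**Theorem 3.2.** *Let* (φ1), (φ2), $(\mathrm R_s)$ *and* (k) *hold, and let*
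$$t>\frac{p}{2p-1}\,(4s+d).$$
*In* (2) *take $b=n^{-\xi}$, where*
$$\rho>\frac1{2p},\qquad \frac1{2t}<\xi<\frac{1-\rho}{4s+d}.\tag{11}$$
*Set $\tilde I_n=0$ if the integral in* (2) *does not exist. Then $\tilde I_n$ satisfies* (10) *at every $f\in\mathcal F(t)$. On the torus the first condition in* (11) *may be replaced by $\rho>0$, and $t>2s+d/2$ suffices.*

**Remark 3.3.** The proofs of Lemma 3.3 and of both theorems use $(\mathrm R_s)$ only through the conclusion of Lemma 3.2 and the bound $\|q_f\|_f\le C$. Theorem 3.2, and Theorem 3.1 for $t>2s$, need only $r=1$.

## 4 Proofs

*Proof of Lemma 3.1.* Write $T=T_f$ and $D=\|v-v'\|_f$, and assume $0<D\le1$.

First suppose that $\int vf=\int v'f=0$ and $|v|,|v'|\le1/2$. The densities $f(1+v)$ and $f(1+v')$ lie in a common class, and their $\chi^2$-divergence is at most $2D^2$. Apply (6) to $S_n$ with $n=\lceil D^{-2}\rceil$. This gives $|T(v)-T(v')|\le CD$.

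In general, insert the intermediate function $v+\zeta(v'-v)$, where $\zeta$ is a fixed smooth cutoff equal to $1$ on one ball and to $0$ on another. This reduces the claim to the case where $v=v'$ on a fixed open ball.

Choose smooth $b_1,b_2$ with disjoint supports in that ball, $\int b_if=1$ and $\|b_i\|_s\le C$. Put $\mu=\int vf$, $\Delta=\int(v'-v)f$ and $G(z)=T(v+zb_1)$. For $|z|\le c$, the functions
$$v+zb_1-(\mu+z)b_2\qquad\text{and}\qquad v'+(z-\Delta)b_1-(\mu+z)b_2$$
have mean zero. They are bounded by $1/2$ if $c$ is small, and their distance is at most $CD$ because $|\Delta|\le D$. The first case and locality give
$$|T(v')-T(v)+G(z-\Delta)-G(z)|\le CD.$$
If $\Delta=0$ we are done. Otherwise average this inequality over $z=-j\Delta$, $0\le j<\lceil c/|\Delta|\rceil$. The terms in $G$ telescope, and $G$ is bounded by (φ2). Hence $|T(v')-T(v)|\le CD+C|\Delta|\le CD$. □

*Proof of Lemma 3.2.* Write $T=T_f$ and $\Omega=\Omega_N(f)$.

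**Step 1. Reduction to small balls.** On $\Omega$ we have $(NL)^{-\kappa/s}\le h\le N^{-\delta\kappa/s}$. By (4), $h(x')/h(x)\to1$ uniformly for $x\in\Omega$ and $|x'-x|\le100N^{-\delta\kappa/s}$.

Choose a maximal family of disjoint balls $B(x_i,h_i)$ with $x_i\in\Omega$ and $h_i=h(x_i)$. The balls $B(x_i,3h_i)$ cover $\Omega$. By comparison of volumes there are at most $N^C$ of them, and $\sum h_i^d\le\ell_N$. Each closed ball $Q_i=\bar B(x_i,5h_i)$ meets a bounded number of the others. So the $Q_i$ split into a bounded number of families of disjoint balls.

Take smooth cutoffs $\zeta_i,\omega_i$ with values in $[0,1]$ and $k$th derivatives of size $O(h_i^{-k})$. Let $\zeta_i=1$ on $B(x_i,3h_i)$, with support in $B(x_i,3.5h_i)$. Let $\omega_i=1$ on $B(x_i,4h_i)$, with support in $Q_i$. Put $Z_0=0$ and $Z_i=1-\prod_{j\le i}(1-\zeta_j)$. The last $Z_i$ equals $1$ on $\Omega$, and $Z_i-Z_{i-1}$ is supported in $\operatorname{supp}\zeta_i$. Telescoping and locality give
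$$T(v)=\sum_i\big\{T(\omega_iZ_iv)-T(\omega_iZ_{i-1}v)\big\},\qquad v\in V_N(f).\tag{12}$$

If $|v|_N\le1$, interpolation on $Q_i$ gives $|\nabla^kv|\le Ch_i^{s-k}$ there for $k<s$. By Leibniz's rule, both arguments in the $i$th term of (12) belong to
$$\mathcal B_i=\{u:\operatorname{supp}u\subset Q_i,\ \|u\|_s\le R\}$$
for a suitable constant $R$. The set $\mathcal B_i$ is symmetric and compact in the sup norm. Its elements satisfy
$$|u|\le Ch_i^s,\qquad N\|u\|_f^2\le CNf(x_i)h_i^{2s+d}=Ch_i^{d/(r+1)}.\tag{13}$$
By Lemma 3.1, $T$ is continuous on $\mathcal B_i$.

In Steps 2 and 3 the index $i$ ranges over one family of disjoint balls. For $u_i\in\mathcal B_i$ we then have $\|\sum u_i\|_s\le2R$ and $T(\sum u_i)=\sum T(u_i)$.

Let $\tau_i=\max_{\mathcal B_i}|T|$. Choose maximizers, separate them by the sign of $T$, and apply Lemma 3.1 and (13). This shows that the sum of any $j$ of the $\tau_i$ is at most $C\sqrt{j/N}$. So the $j$th largest is at most $C(jN)^{-1/2}$, and
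$$\sum_i\tau_i^2\le CN^{-1}\log N.\tag{14}$$

**Step 2. Duality.** For $M>0$, let $\mathcal C_M\subset\prod_iC(\mathcal B_i)$ consist of all families of functions
$$u\mapsto c_i+\sum_{k\ge1}\langle A_{ik},u^{\otimes k}\rangle_f+e_i(u).$$
Here $c_i\in\mathbb R$, the kernel $A_{ik}$ is supported in $Q_i^k$, and
$$\sum_i\|e_i\|_\infty<M,\qquad \sum_ia_i^2\le M^2,\qquad a_i^2:=\sum_{k\ge1}k!\,N^{-k}\|A_{ik}\|_f^2 .$$
The series converge uniformly, and $\mathcal C_M$ is open and convex. We claim that it contains $(T|_{\mathcal B_i})_i$ when $M=C_0\sqrt{\log N/N}$ and $C_0$ is large.

Suppose that it does not. The Hahn–Banach theorem gives signed measures $\nu_i$ on $\mathcal B_i$, not all zero, such that $\sum\int T\,d\nu_i$ is at least the supremum of the same linear form over $\mathcal C_M$. Finiteness of that supremum forces $\nu_i(\mathcal B_i)=0$. The supremum then equals $M(\max_i|\nu_i|(\mathcal B_i)+\|\nu\|_*)$, where
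$$\|\nu\|_*^2=\sum_i\sum_{k\ge1}\frac{N^k}{k!}\Big\|\int u^{\otimes k}d\nu_i(u)\Big\|_f^2 .$$
After normalization we have
$$\max_i|\nu_i|(\mathcal B_i)\le1,\qquad\|\nu\|_*\le1,\qquad\sum_i\int T\,d\nu_i\ge M.\tag{15}$$

**Step 3. The measures contradict $(\mathrm R_s)$.** Let $\nu_i^-$ be the negative part of $\nu_i$, and let $\check\nu_i^-$ be its image under $u\mapsto-u$. Writing $\mathrm D_u$ for a point mass at $u$, define the probability measures
$$\pi_i^0=\tfrac12(\nu_i^-+\check\nu_i^-)+\big(1-\nu_i^-(\mathcal B_i)\big)\mathrm D_0,\qquad\pi_i^1=\pi_i^0+\tfrac12\nu_i .$$
The measure $\pi_i^0$ is symmetric and has mass at least $1/2$ at zero.

Under hypothesis $j\in\{0,1\}$, draw independent $u_i\sim\pi_i^j$ and put $u=\sum u_i$. Observe a Poisson process with intensity $Nf(1+u)$, and call its marginal law $M_j$.

On $Q_i$, the likelihood ratios $\Lambda_u$ with respect to intensity $Nf$ satisfy $E\Lambda_u\Lambda_{u'}=\exp(N\langle u,u'\rangle_f)$. Also $\int\Lambda_u\,d\pi_i^0\ge1/2$. So the $\chi^2$-divergence on $Q_i$ is at most
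$$\frac12E\Big(\int\Lambda_u\,d\nu_i\Big)^2=\frac12\sum_{k\ge1}\frac{N^k}{k!}\Big\|\int u^{\otimes k}d\nu_i\Big\|_f^2 .$$
The laws $M_j$ are products over the balls and their complement. Hence $1+\chi^2(M_1|M_0)\le e^{1/2}$.

Put $\mu=\int uf$. Its mean is zero under hypothesis $0$, and at most $N^{-1/2}\|\nu\|_*$ in absolute value under hypothesis $1$. By (13), its variance under either is at most $\sum_iCN^{-1}\int_{Q_i}f\le C/N$. Thus $E\mu^2\le C/N$.

Given $u$ and their number, the observed points in random order are independent with density $F_u=f(1+u)/(1+\mu)$. This density lies in a fixed class $\mathcal F(s,L')$. Let $S$ be the estimator from $(\mathrm R_s)$ applied to $\lfloor N/4\rfloor$ of the points. Put $S=0$ on the exponentially unlikely event that there are fewer. Then $E(S-I(F_u))^2\le C/N$. By Lemma 3.1,
$$\Big|I(F_u)-I(f)-\sum_iT(u_i)\Big|=\Big|T\Big(\frac{u-\mu}{1+\mu}\Big)-T(u)\Big|\le C|\mu|.$$
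The variance of $\sum T(u_i)$ is bounded by (14). With $\vartheta_j=I(f)+\sum_i\int T\,d\pi_i^j$, it follows that
$$\|S-\vartheta_j\|_{L^2(M_j)}\le C\sqrt{\log N/N}.$$
Now (6) gives $\frac12\sum\int T\,d\nu_i=\vartheta_1-\vartheta_0\le C\sqrt{\log N/N}$. For large $C_0$ this contradicts (15), and the claim follows.

**Step 4. Truncation and assembly.** Apply the claim to each family of disjoint balls. By Cauchy–Schwarz and (13), for $u\in\mathcal B_i$,
$$\sum_{k>r}|\langle A_{ik},u^{\otimes k}\rangle_f|\le a_i\Big(\sum_{k>r}\frac{(N\|u\|_f^2)^k}{k!}\Big)^{1/2}\le Ca_ih_i^{d/2}.$$
The sum of these bounds over $i$ is at most $CM(\sum h_i^d)^{1/2}\le\ell_NN^{-1/2}$.

Substitute the representations of $T$ into (12). The constants $c_i$ cancel. For $k\le r$, let $A_k$ be the symmetrization of
$$\mathbf 1_{\Omega^k}\sum_iA_{ik}\big\{(\omega_iZ_i)^{\otimes k}-(\omega_iZ_{i-1})^{\otimes k}\big\}.$$
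Then (i) holds, and the error in (iii) is at most $\ell_NN^{-1/2}$. Bounded overlap gives $\|A_k\|_f\le CN^{k/2}M$, which implies (ii). □

*Proof of Lemma 3.3.* Let $0<\varepsilon=|v|_N\le1$ and $N_j=2^jN$. Let $j_*$ be the largest $j$ with $2^{j\kappa}\varepsilon\le1$.

For $j<j_*$, consider $z\mapsto(P^f_{N_{j+1}}-P^f_{N_j})(zv)$. This polynomial has degree at most $r$ and vanishes at zero. By (5) and (iii), it is bounded by $CN_j^{-\beta}$ for $|z|\le(2^{(j+1)\kappa}\varepsilon)^{-1}$. By equivalence of norms on polynomials of degree at most $r$, its absolute value at $z=1$ is at most $CN_j^{-\beta}2^{j\kappa}\varepsilon$. The same bound with $j=j_*$ holds for $|T_f(v)-P^f_{N_{j_*}}(v)|$, because $2^{j_*\kappa}\varepsilon>2^{-\kappa}$. Therefore
$$|T_f(v)-P_N^f(v)|\le CN^{-\beta}\varepsilon\sum_{j\ge0}2^{j(\kappa-\beta)},$$
which is (7).

Now take any $v\in V_N(f)$ and apply (7) at level $N_j$ to $zv$. If $A_1^{(j)}$ is the first kernel of $P^f_{N_j}$, we obtain
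$$\limsup_{z\to0}\Big|\frac{T_f(zv)}z-\langle A_1^{(j)},v\rangle_f\Big|\le C2^{j(\kappa-\beta)}N^{-\beta}|v|_N .$$
Letting $j\to\infty$ shows that the derivative exists and equals $\lim_j\langle A_1^{(j)},v\rangle_f$. So it is linear in $v$.

Every compactly supported $v$ with $\|v\|_s<\infty$ lies in some $V_N(f)$. By Lemma 3.1 the derivative is bounded by $C\|v\|_f$, and Riesz's theorem gives $q_f$. The case $j=0$ of the last display is (8). □

*Proof of Lemma 3.4.* Fix $0<\eta<\frac\delta4\big(\frac t{2t+d}-\alpha\big)$ and $n_0=\lceil n^{1-\eta/2}\rceil$. Let $\hat f_b$ be the kernel estimator with bandwidth $b$, computed from $n_0$ observations with a kernel satisfying (k). Put
$$e_b(y)=yb^t+\Big(\frac y{nb^d}\Big)^{1/2}+\frac1{nb^d}.$$

Consider all dyadic $b\in[n^{-1},n^{-\delta/(4(2t+d))}]$ and all $x$ with $\langle x\rangle\le\log^2n$. By (4) and (k), the bias of $\hat f_b(x)$ is at most $\ell_nf(x)b^t$. Apply Bernstein's inequality on a grid of polynomially small mesh, and use the fact that $\hat f_b-E\hat f_b$ has Lipschitz constant $O(b^{-d-1})$. With overwhelming probability, for all these $x$ and $b$,
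$$|\hat f_b(x)-f(x)|\le n^\eta e_b(f(x)).$$

Enumerate a countable subset of $\mathcal F(t,L)$ that is dense in the sup norm. Let $g$ be its first member with $|\hat f_b(x)-g(x)|\le2n^\eta e_b(g(x))$ for all these $x$ and $b$, or its first member if there is none. On the event above such a member exists, because $e_b\ge1/n$. Then $|f-g|\le3n^\eta e_b(w)$.

A point with $nw\ge n^{\delta/4}$ has $\langle x\rangle\le C\log n$, and there we may choose $b\asymp(nw)^{-1/(2t+d)}$. This gives $|f-g|\le Cn^\eta w(nw)^{-t/(2t+d)}$, which implies (9) for large $n$. □

*Proof of Theorem 3.1.* Choose $r$ with $t>(1+1/r)s$. This inequality is equivalent to $\kappa<t/(2t+d)$. Take $\alpha$ between these two numbers, and let $g$ be the pilot of Lemma 3.4, computed from $X_1,\dots,X_{n_0}$. We take $n$ large. Unless stated otherwise, we condition on the pilot sample and assume (9).

**Step 1. The pilot error is small in the norm $|\cdot|_N$.** For the moment let $N\in[\sqrt n,n]$. Put $y=\log(N^{1-\delta}g)$ and $\Omega=\Omega_N(g)=\{y\ge0\}$. The norm $|\cdot|_N$ now refers to $g$. By (9),
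$$|f/g-1|\le C(Ng)^{-\alpha}\ \text{ on }\{y\ge-1\},\qquad f\le CN^{\delta-1}\ \text{ on }\{y\le1\}.$$

Fix a smooth nondecreasing $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$\chi=\psi(y),\qquad v_0=\chi\,(f/g-1),\qquad v_1=\psi(y+1)\,(g/f-1).$$
Both $v_0$ and $v_1$ are bounded by $CN^{-\delta\alpha}$ and supported where $\langle x\rangle\le C\log n$. They can be written as fixed smooth functions, with bounded derivatives, of $y$ and $\log f-\log g$. Hence $\|v_0\|_t,\|v_1\|_t\le\ell_n$.

We have the interpolation inequality $\|u\|_s\le C\|u\|_\infty^{1-s/t}\|u\|_t^{s/t}$, and also $|v_0|(Ng)^\kappa\le CN^{-\delta(\alpha-\kappa)}$. So there is $\gamma\in(0,\delta/2)$, independent of $N$, such that
$$|v_0|_N\le\varepsilon,\qquad\|v_1\|_s\le\varepsilon,\qquad\varepsilon:=n^{-2\gamma}.\tag{16}$$
In particular, $|g/f-1|\le\varepsilon$ on $\Omega$.

Now fix $N=n^{1-\gamma}$, and fix $\beta\in(\kappa,1/2)$ with $1/2-\beta\le\gamma/4$. Then
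$$N^{-\beta}\le n^{-1/2+3\gamma/4},\qquad N^{-1/2-\delta}\le n^{-1/2-\gamma}.\tag{17}$$

Let $v\in V_N(g)$ with $|v|_N\le1$. Then $f+gv=f(1+v')$, where $v'=v(1+v_1)$. The functions $f(1+v')$ and $g(1+v_0+v)$ belong to a fixed class $\mathcal G(s,L')$. They coincide on $\{y>1\}$ and are at most $CN^{\delta-1}$ elsewhere. By (3),
$$|I(f)+T_f(v')-I(g)-T_g(v_0+v)|\le CN^{-1/2-\delta}.\tag{18}$$
Likewise $|\int v_0g|=|\int(1-\chi)(f-g)|\le CN^{-1/2-\delta}$.

**Step 2. Comparison of the linear term with $q_f$.** Let $A_1,\dots,A_r$ be the kernels of $P_N^g$. For $1\le j\le k$ put
$$A_{kj}(x_1,\dots,x_j)=\big\langle A_k(x_1,\dots,x_j,\cdot),\,v_0^{\otimes(k-j)}\big\rangle_g .$$
For $x_1\in\Omega$, the integral of $v_0^2g$ over $B(x_1,20h(x_1))$ is at most $C\varepsilon^2/N$. Properties (i) and (ii) and Cauchy–Schwarz give
$$\|A_{kj}\|_g\le CN^{j/2-\beta}\varepsilon^{k-j}.\tag{19}$$
In particular, $\Gamma=\sum_{k=2}^rkA_{k1}$ satisfies $\|\Gamma\|_g\le Cn^{-\gamma}$.

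Take $v$ and $v'$ as in (18). Since $f\ge g/2$ on $\Omega$, the function $v'$ lies in $V_{4N}(f)$, and its norm there is at most $C$. By (18) and (iii), the polynomial
$$z\mapsto P_N^g(v_0+zv)-P_N^g(v_0)-P_{4N}^f(zv')$$
is $O(N^{-\beta})$ on a fixed interval around zero. So its coefficient of $z$ is $O(N^{-\beta})$. Use (8) at $f$ and the identity $\langle q_f,v'\rangle_f=\langle q_f,v\rangle_g$. We obtain
$$|\langle A_1+\Gamma-q_f,v\rangle_g|\le CN^{-\beta}|v|_N,\qquad v\in V_N(g).\tag{20}$$

**Step 3. A linear term of minimal variance.** The kernel $A_1$ need not be close to $q_f$ in $L^2$, so we replace it. Put $H=N^{1/2-\delta\kappa}$. Let $\mathcal A$ be the set of functions $a$ with $|a|\le H$ for which some constant $e$, $|e|\le\log n$, satisfies
$$|\langle a+e-A_1,v\rangle_g|\le N^{-\beta}(\log n)\,|v|_N\qquad\text{for all }v\in V_N(g).\tag{21}$$
This set is closed and convex in $L^2(g)$, and it depends on the data only through $g$. Let $\hat a$ be its element of least norm, or $0$ if it is empty. Put $\hat q=\chi\hat a$. Since $g$ takes countably many values, all these choices are measurable.

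Let $a_0=(\bar q_f-\Gamma)\mathbf 1_\Omega$, and let $a_*$ be $a_0$ clipped to $[-H,H]$. By (16), $\|a_0\|_g\le\sigma(f)+Cn^{-\gamma}$. For $v\in V_N(g)$ we have $|v|\le N^{-\delta\kappa}|v|_N$, so
$$|\langle a_*-a_0,v\rangle_g|\le\|v\|_\infty\|a_0\|_g^2/H\le CN^{-1/2}|v|_N .$$
Together with (20), this shows that $a_*\in\mathcal A$, with $e=\int q_ff$. Minimality and (16) now give
$$\|\hat q\|_f\le\sigma(f)+Cn^{-\gamma}.\tag{22}$$

**Step 4. The estimator.** Put $n_1=n-n_0$. For $2\le k\le r$, let $U_k$ be the average, over ordered $k$-tuples of distinct indices $i_1,\dots,i_k>n_0$, of
$$\int A_k(x_1,\dots,x_k)\prod_{j=1}^k\chi(x_j)\big\{\mathrm D_{X_{i_j}}(dx_j)-g(x_j)\,dx_j\big\}.$$
Define
$$\hat I_n=I(g)+\frac1{n_1}\sum_{i>n_0}\hat q(X_i)-\int\hat qg+\sum_{k=2}^rU_k,\qquad\hat\sigma_n^2=\int\hat q^2g-\Big(\int\hat qg\Big)^2 .$$

Since $\chi(f-g)=v_0g$, the conditional mean of $\hat I_n$ is
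$$I(g)+P_N^g(v_0)+\langle\hat a-A_1,v_0\rangle_g .$$
Apply (7), (21), the bound on $\int v_0g$, and (18) with $v=0$. They show that this mean differs from $I(f)$ by at most $C(\varepsilon N^{-\beta}+N^{-1/2-\delta})\log n$. By (17) this is $O(n^{-1/2-\gamma/4})$.

In each factor of $U_k$ write $\mathrm D_X-g=(\mathrm D_X-f)+(f-g)$. This is the Hoeffding decomposition. Its term of order $j\ge1$ is $\binom kj$ times a degenerate $U$-statistic, whose kernel is the projection of $\chi^{\otimes j}A_{kj}$. We have $f\le2g$ on $\Omega$. So by (19) and (17), for $k\ge2$, the standard deviation of this term is at most
$$CN^{-\beta}(N/n)^{j/2}\varepsilon^{k-j}\le CN^{-\beta}n^{-\gamma}\le Cn^{-1/2-\gamma/4}.$$

When (9) fails, the conditional second moments of all these terms are still bounded by a power of $n$, because $f/g\le LN$ on $\Omega$. That event is therefore negligible. Unconditionally and uniformly in $f$,
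$$\hat I_n-I(f)=\frac1{n_1}\sum_{i>n_0}\Big\{\hat q(X_i)-\int\hat qf\Big\}+R_n,\qquad ER_n^2\le Cn^{-1-\gamma/2}.\tag{23}$$
Since $n/n_1=1+O(n^{-c})$, (22) and (23) prove (a).

**Step 5. The limit law.** Let $u$ be smooth and compactly supported, with $\int uf=0$. For large $n$ we have $\chi=1$ on its support. Then $v=uf/g=u(1+v_0)$ belongs to $V_N(g)$, and $|v|_N\le C_uN^\kappa$. Inequalities (20) and (21) give
$$|\langle\hat q-\bar q_f,u\rangle_f|\le C_u\big(N^{\kappa-\beta}\log n+n^{-\gamma}\big)\to0 .$$
Such $u$ approximate $\bar q_f$ in $L^2(f)$, and $\|\hat q\|_f$ is bounded. Hence $\langle\hat q,\bar q_f\rangle_f\to\sigma^2(f)$. With (22) this gives $\|\hat q-\bar q_f\|_f\to0$, uniformly over pilots satisfying (9). So (10) follows from (23).

Let $\sigma_n^2$ be the variance of $\hat q$ under $f$. By (16), $|\hat\sigma_n^2-\sigma_n^2|\le C\varepsilon$. This completes (b).

For (c), note that $\sqrt nR_n$ and $\hat\sigma_n-\sigma_n$ are $o_P(1/\log n)$ uniformly in $f$. If $\sigma_n\ge(\log n)^{-2}$, the Berry–Esseen bound for the sum in (23) is at most $CH/(\sigma_n\sqrt{n_1})$, which tends to zero. If $\sigma_n<(\log n)^{-2}$, Chebyshev's inequality shows that $\sqrt n$ times the average in (23) is $o_P(1/\log n)$. Both bounds are uniform, and (c) follows. □

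*Proof of Theorem 3.2.* Take $r=1$, $N=n$ and $\delta<1-\rho$. Then $1-2\kappa=d/(4s+d)$. By (7) and (8), for every $\beta<1/2$,
$$|T_f(v)-\langle q_f,v\rangle_f|\le Cn^{-\beta}|v|_n,\qquad v\in V_n(f),\ |v|_n\le1.\tag{24}$$

With $\psi$ as above, put $\chi=\psi(2+\log(n^\rho f))$ and $v=\chi(\hat f_n/f-1)$. These functions are supported in $W=\{f\ge e^{-2}n^{-\rho}\}$, which lies in $\Omega_n(f)$ for large $n$.

We use Bernstein's inequality as in Lemma 3.4. With overwhelming probability, $\hat f_n$ vanishes where $\langle x\rangle>\log^2n$, and elsewhere
$$|\nabla^k(\hat f_n-E\hat f_n)|\le\ell_nb^{-k}\Big\{\Big(\frac f{nb^d}\Big)^{1/2}+\frac1{nb^d}\Big\},\qquad0\le k\le\lceil t\rceil .\tag{25}$$
We work on this event. By (4) and (k), in the same region $|E\hat f_n-f|\le\ell_nb^tf$ and $\|E\hat f_n-f\|_{t,B(x,b)}\le\ell_nf(x)$. Also $b^t\le n^{-1/2-c}$, and $nfb^d\ge n^c$ on $W$.

It follows that, for $x\in W$, the function $x'\mapsto v(x+bx')$ has $C^s$ norm at most $\ell_n(nf(x)b^d)^{-1/2}$ on the unit ball. Consequently
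$$\|v\|_s\le\ell_n\big(n^{1-\rho}b^{2s+d}\big)^{-1/2},\qquad\sup|v|(nf)^\kappa\le\ell_n\big(n^{(1-\rho)/(4s+d)}\,b\big)^{-d/2}.$$
By (11), $|v|_n\le n^{-c}$. Taking $\beta$ close to $1/2$ makes the right side of (24) equal to $o(n^{-1/2})$.

By (25), the open set $\{\hat f_n>n^{-\rho}\}$ is contained in $\{f>e^{-1}n^{-\rho}\}$, where $\chi=1$. So $f(1+v)=\chi\hat f_n+(1-\chi)f$ equals $\hat f_n$ on the former set and is at most $2n^{-\rho}$ off it. By (3) and $\rho p>1/2$,
$$\tilde I_n=I\big(f(1+v)\big)+o(n^{-1/2}).$$
On the torus that set is the whole space for large $n$, so any $\rho>0$ will do.

We have shown that $\tilde I_n-I(f)=\int\chi q_f(\hat f_n-f)+o_P(n^{-1/2})$. The mean of the integral is at most $\ell_nb^t\|q_f\|_f=o(n^{-1/2})$ in absolute value. Its centred part is $n^{-1}\sum_i\{q_n(X_i)-Eq_n(X_i)\}$, where
$$\sqrt{f(y)}\,q_n(y)=\int\big(\chi q_f\sqrt f\big)(x)\,\sqrt{\frac{f(y)}{f(x)}}\;\frac1{b^d}K\Big(\frac{x-y}b\Big)\,dx .$$
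By (4), the ratio $f(y)/f(x)$ tends to $1$ uniformly on the support of the integrand. Also $\chi q_f\sqrt f\to q_f\sqrt f$ in $L^2(dx)$. Young's inequality and the approximate identity property give $\|q_n-q_f\|_f\to0$. This proves (10). □

## 5 Some Examples

**(i)** On $\mathbb R$, consider two families from Nadaraya and Sokhadze (2014):
$$\int\frac{(f')^{2k}}{f}\quad(k=1,2,\dots),\qquad\qquad\int f^\tau\log f\quad(1/2<\tau\le1).$$
For the first, $m=1$ and $p=1$. For the second, $m=0$ and $p=\tau$. Take $s=2m+1/4$ and $r=1$.

Here $q_f$ is the Euler–Lagrange expression of $\varphi$. It satisfies $|q_f|\le C\langle x\rangle^Cf^{p-1}$, so $\|q_f\|_f\le C$. If $|v|_N\le1$, then $|v^{(j)}|^2\le Ch^{2(s-m)}=C(Nf)^{-1/2}$ for $j\le m$. Taylor's formula gives
$$|T_f(v)-\langle q_f,v\rangle_f|\le CN^{-1/2}\int\langle x\rangle^Cf^{p-1/2}\le CN^{-1/2}.$$

By Remark 3.3, $(\mathrm R_t)$ holds for $t>2s$, and the conclusion of Theorem 3.2 holds with this $s$. The limit theorem is centred at the true value and needs no known lower envelope for $f$. For Fisher information and entropy, respectively,
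$$\sigma^2(f)=\operatorname{Var}\frac{f'(X)^2-2f(X)f''(X)}{f(X)^2},\qquad\sigma^2(f)=\operatorname{Var}\log f(X).$$
We do not claim that the resulting smoothness requirements are the weakest possible for these particular integrands.

**(ii)** On the circle, let $I(f)=\int|f'|^\tau$ with $3/2<\tau<2$. This integrand is not twice differentiable. Take $s=7/2$ and $r=1$. For $|v|_N\le1$, the first-order Taylor remainder is at most $C\|(fv)'\|_\infty^\tau\le CN^{-\tau/3}\le CN^{-1/2}$.

To bound $q_f=-\tau(\operatorname{sgn}(f')|f'|^{\tau-1})'$, put $G_\epsilon(u)=u(u^2+\epsilon)^{\tau/2-1}$ and $W_\epsilon(u)=\int_0^u(G_\epsilon')^2$. Then $|W_\epsilon(u)|\le C|u|^{2\tau-3}$, and
$$\int\big[(G_\epsilon(f'))'\big]^2=-\int W_\epsilon(f')f'''\le C .$$
Letting $\epsilon\to0$ gives $\|q_f\|_f\le C$. By Remark 3.3, the plug-in estimator is efficient at every positive density of smoothness $t>15/2$, however degenerate its critical points are.

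**(iii)** The condition $t>s$ in Theorem 3.1 cannot be dropped. On the circle, let $I(f)=\int f^2$ and $s=1/4$; this is the boundary case of Bickel and Ritov (1988). The second-order $U$-statistic based on $n$ equal bins has bias $O(n^{-1/2})$ and variance $O(1/n)$. So $(\mathrm R_{1/4})$ holds.

Let $\zeta\ne0$ be smooth and supported in $(0,1)$, with $\int\zeta=0$ and $|\zeta|\le1/2$. For independent random signs $\epsilon_i$, put
$$f_\epsilon(x)=1+n^{-1/4}\sum_{i=0}^{n-1}\epsilon_i\zeta(nx-i).$$
These densities lie in one class $\mathcal F(1/4,L)$, and $I(f_\epsilon)-I(1)=\|\zeta\|_2^2\,n^{-1/2}$. Moreover, $\sigma^2(f)=4\operatorname{Var}f(X)$ vanishes at $f=1$ and tends to zero uniformly over the $f_\epsilon$. If (a) held at $t=1/4$, the root mean square error would be $o(n^{-1/2})$ at all these densities.

However, the mixture of the laws of the sample, compared with the uniform law, satisfies
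$$1+\chi^2=E\Big(1+n^{-3/2}\|\zeta\|_2^2\sum_i\epsilon_i\epsilon_i'\Big)^n\le\exp\big(\|\zeta\|_2^4/2\big),$$
where $\epsilon'$ is an independent copy of $\epsilon$. This contradicts (6).

The integral form (1) cannot be dropped either. On $\mathbb R$, the functional $|\int xf(x)\,dx|$ is uniformly $\sqrt n$-estimable on every class $\mathcal F(s,L)$. It has no influence function at any density with mean zero.
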